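\documentclass[prl,aps,twocolumn,footinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Je}{J_{\mathrm{eff}}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Synaptic decay rates decide when electrical synapses guarantee synchrony\\
of identical quadratic integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Neurons that share gap junctions often communicate through chemical synapses as well, and it is not known how much electrical coupling ensures that such a network synchronizes. Here we determine this amount for identical, all-to-all coupled quadratic integrate-and-fire neurons, in the limit of infinitely tall spikes of arbitrary asymmetry, and for any synaptic current made of finitely many decaying exponentials. The critical electrical coupling is the sum of the decay rates of that current. Above it, networks of any size synchronize exponentially fast from almost every initial condition, whatever the spike shape, the drive, and the sign and strength of the chemical coupling. Below it, there are a spike shape, a drive and a synaptic strength for which every large network fires asynchronously forever, from an open set of initial conditions. This happens even with exponentially decaying inhibition, for which the firing-rate equations of identical neurons have no stable asynchronous state.
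\end{abstract}
\maketitle

Inhibitory interneurons in many brain regions are linked by both electrical and chemical synapses, and the two kinds of connection jointly shape their rhythms~\cite{BZ04,CL04}. Since a gap junction pulls two membrane potentials together, enough electrical coupling should enforce synchrony. It is much less clear what the coupling has to be compared with. The height of the spikes, the firing frequency and the strength of the chemical synapses are all plausible candidates.

Analyses of neuron pairs show that spike shape and frequency can decide whether synchrony is stable, and whether gap junctions help or oppose inhibition~\cite{CK00,LR03,PMG05}. In large networks, electrical coupling protects rhythms against heterogeneity~\cite{KE04,OBH09} and destabilizes asynchronous activity~\cite{Erm06}. Statements about almost all initial conditions are much rarer. The theorem of Mirollo and Strogatz~\cite{MS90} concerns pulse coupling only. For gap junctions, global theorems ask the coupling to overcome the nonlinearity of the neuron~\cite{BFO19,You26}. For quadratic integrate-and-fire (QIF) neurons, the normal form of class~1 excitability~\cite{EK86}, such a contraction condition diverges with the height of the spike.

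Mean-field theory offers another route. Populations of QIF neurons obey exact firing-rate equations (FREs)~\cite{MPR15}, which extend to gap junctions~\cite{Lai15,PDR19}. Montbri\'o and Paz\'o~\cite{MP20} included asymmetric spikes and found that a gap junction plays two roles: it equalizes voltages, and it acts as an instantaneous chemical synapse whose sign depends on the spike shape. Later work treated the weak coupling limit~\cite{CPM22} and gave reduced equations for general initial conditions~\cite{PCP23}.

These theories leave open when the equalizing role prevails. The FREs describe infinitely many neurons with Lorentzian distributed voltages, and a population of identical neurons does not relax to that family~\cite{WS94,PCP23}. Moreover, real synaptic currents rise and decay on time scales comparable to that of the membrane.

In this Letter we answer the question for identical, globally coupled QIF neurons with infinitely tall spikes and linear synaptic kinetics. If the electrical coupling exceeds the sum of the synaptic decay rates, almost every initial condition synchronizes, for all values of the other parameters. If it is smaller, this fails for suitable values of those parameters, whatever the shape and sign of the synaptic current. The first statement follows from an exact law for phase-space volume. The second uses a parametric resonance that occurs outside the Lorentzian family.

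\paragraph{Population model.--}
We add synaptic kinetics to the network of Ref.~\cite{MP20}, and measure time in units of the membrane time constant:
\begin{subequations}\label{net}
\begin{align}
\dot V_j&=V_j^2+\eta+g(v-V_j)+Jr+K\,c\cdot s,\\
\dot s&=-As+br .
\end{align}
\end{subequations}
Here $j=1,\dots,N$, the mean voltage is $v=N^{-1}\sum_jV_j$, and $r=N^{-1}\sum_{j,k}\delta(t-t_j^k)$ is the population spike train. A neuron with $V_j\ge V_p$ fires and is reset to $-V_r$. Simultaneous spikes are processed one at a time. As in Ref.~\cite{MP20} we take the limit
\begin{equation}
V_p=aV_r\to\infty, \label{limit}
\end{equation}
where $a>0$ is the spike asymmetry. Lemmas~\ref{lem:limit} and~\ref{lem:bounds} show that this limit exists for all $t\ge0$. As in the mean-field theory, it depends on $a$ and $J$ only through
\begin{equation}
\Je=J+g\ln a. \label{Jeff}
\end{equation}

The vector $s\in\mathbb R^m$, $m\ge1$, describes synapses of strength $K\ge0$ with kernel $c\cdot e^{-At}b$, which may have either sign. The eigenvalues of $A$ have positive real parts. We assume that the representation is minimal: the vectors $A^kb$ span $\mathbb R^m$, and so do the vectors $(A^{\mathsf T})^kc$. Every nonzero finite sum of decaying exponentials, with polynomial prefactors allowed, can be written in this way. The eigenvalues of $A$ are its decay rates.

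\paragraph{Critical electrical coupling.--}
Define
\begin{equation}
g_c=\tr A,\qquad \gamma=g-g_c .
\end{equation}
Thus $g_c=1/\tau_d$ for a current with decay time $\tau_d$, and $g_c=1/\tau_r+1/\tau_d$ if it also has a rise time $\tau_r$.

Since voltages pass through infinity, we compare them with the chordal distance
\begin{equation}
D_{ij}=\left|\sin(\arctan V_i-\arctan V_j)\right| .
\end{equation}
We say that a solution \emph{synchronizes at rate} $\kappa>0$ if (i) $\int_0^\infty e^{\kappa t}D_{ij}\,dt<\infty$ for all $i,j$, and (ii) whenever a neuron fires at a sufficiently late time $t$, all the others fire within $O(e^{-\kappa t})$ of $t$. Condition (ii) is void if the network falls silent.

\begin{theorem}\label{th:sync}
Consider Eqs.~\eqref{net} in the limit \eqref{limit}, with $g>g_c$ and arbitrary $N$, $a$, $\eta$, $J$, $K$. Lebesgue almost every initial condition in $\mathbb R^N\times\mathbb R^m$ synchronizes at every rate $\kappa<\gamma$.

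Furthermore, let $V_j(0)=y_0+x_0\xi_j$ and $s(0)=s_0$, where the $\xi_j$ are fixed and $(x_0,y_0,s_0)$ ranges over a compact set $\Omega\subset\{x_0>0\}$. Then, for all $i,j$ and $t_0\ge0$,
\begin{equation}
\int_\Omega\int_{t_0}^{t_0+1}\! D_{ij}\,dt\,dx_0dy_0ds_0\le C(1+t_0)^3e^{-\gamma t_0}. \label{rate}
\end{equation}
The constant depends on $N$ and $\xi$ only through an upper bound for $N^{-1}\sum_j\ln(1+\xi_j^2)$.
\end{theorem}

\begin{theorem}\label{th:async}
Consider Eqs.~\eqref{net} in the limit \eqref{limit}. Fix the kernel, $J\in\mathbb R$, $0<g<g_c$ and $0<\delta<1$. There exist $a<1$, $\eta>0$, $K>0$ and $\bar r>0$ with the following property. For every sufficiently large $N$ there is a nonempty open set of initial conditions for which the number of spikes in any time interval, of any length $\ell$, differs from $N\bar r\ell$ by at most $\delta N\bar r\ell+2$. None of these solutions synchronizes.
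\end{theorem}

When $K=0$ the variable $s$ has no effect, so Theorem~\ref{th:sync} may be applied with $A$ as small as we please. The network of Theorem~\ref{th:async} would therefore synchronize if the synapses $K$ were blocked, even when they are purely inhibitory.

\paragraph{Theoretical analysis.--}
We start from the Watanabe-Strogatz transformation~\cite{WS94}, in its form for QIF neurons~\cite{PCP23}. Write $\xi_j=\cot\varphi_j$, with labels $\varphi_j\in(0,\pi)$. Between resets,
\begin{equation}
V_j=y+x\cot(\varphi_j-\theta) \label{ws}
\end{equation}
solves Eqs.~\eqref{net}, provided that $\dot\theta=x$, $\dot x=(2y-g)x$ and
\begin{equation}
\dot y=y^2-x^2+\eta+g(v-y)+Jr+Kc\cdot s, \label{ydot}
\end{equation}
with initial values $(\theta,x,y)=(0,x_0,y_0)$.

The singular terms in Eq.~\eqref{ydot} are total derivatives. Indeed, $r$ is the derivative of the mean spike count, and $y-v$ is the derivative of the mean of $\ln|\sin(\varphi_j-\theta)|$. We therefore subtract their primitives and use $\theta$ as a clock.

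Let $\mu$ be the distribution of the labels. We allow any probability measure on $(0,\pi)$ with $\int|\ln\sin\varphi|\,d\mu\le\Lambda<\infty$, so that infinite populations are included. Let $n_\varphi(\theta)$ be the number of points of $\varphi+\pi\mathbb Z$ in $(0,\theta]$, and set
\begin{subequations}
\begin{align}
M(\theta)&=\int n_\varphi(\theta)\,d\mu,\\
\Phi(\theta)&=\Je M(\theta)-g\int\ln\left|\frac{\sin(\varphi-\theta)}{\sin\varphi}\right|d\mu .
\end{align}
\end{subequations}
With $y=Y+\Phi(\theta)$ and $s=S+bM(\theta)$, the reduced system is
\begin{equation}\label{red}
\begin{aligned}
\frac{dx}{d\theta}&=2y-g, &\quad \frac{dY}{d\theta}&=\frac{y^2-x^2+\eta+Kc\cdot s}{x},\\
\frac{dt}{d\theta}&=\frac1x, & \frac{dS}{d\theta}&=-\frac{As}{x}.
\end{aligned}
\end{equation}
The neuron with label $\varphi$ has the voltage $V_\varphi$ given by Eq.~\eqref{ws}, and fires when $\theta\in\varphi+\pi\mathbb Z$.

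By Minkowski's inequality $\Phi$ is locally square integrable. On compact subsets of $\{x>0\}$, the right-hand side of Eqs.~\eqref{red} and its derivatives in $(x,Y,S)$ are bounded by a multiple of $1+\Phi^2+M^2$. Hence Carath\'eodory's theory applies: local solutions are unique, they are $C^1$ in the initial data, and Liouville's formula holds. By Gronwall's inequality they also depend continuously on $(\Phi,M)\in L^2$, uniformly on compact sets of initial data and of $\theta$.

\begin{lemma}\label{lem:limit}
Fix $N$ and the initial condition. In the limit \eqref{limit}, the spike times of Eqs.~\eqref{net} converge to those of Eqs.~\eqref{red}, and the voltages converge at all other times, for as long as the solution of Eqs.~\eqref{red} exists.
\end{lemma}

\emph{Proof.} For finite $V_r$, Eq.~\eqref{ws} remains exact if $\varphi_j$ is decreased at each reset of neuron $j$, so that $\varphi_j-\theta$ jumps across a multiple of $\pi$. The network then obeys Eqs.~\eqref{red} with $M$ and $\Phi$ replaced by $\tilde M=\int r\,dt$ and $\tilde\Phi=\int[g(v-y)+Jr]\,dt$.

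Fix a compact $\theta$ interval on which the limit solution exists. Stop the network at its end, or earlier if $(x,Y,S)$ leaves a small fixed neighborhood of the limit solution, or if $|y|\ge V_r^{1/2}$. Until then, a reset takes $\varphi_j-\theta$ from $x/V_p$ to $-x/V_r$ (mod $\pi$), with relative errors $O(V_r^{-1/2})$. So each neuron fires a bounded number of times, its label moves by $O(1/V_r)$, and $\ln|\sin(\varphi_j-\theta)|$ jumps by $\ln a+O(V_r^{-1/2})$ at each reset.

It follows that $\tilde\Phi=O(\ln V_r)$, so the condition on $|y|$ never stops the network. Since translations are continuous in $L^2$, it also follows that $\tilde\Phi-\Phi$ and $\tilde M-M$ tend to zero in $L^2$, and uniformly away from the spikes. Gronwall's inequality now gives uniform convergence of $(x,Y,S,t)$, and the network is not stopped early. \qed

\paragraph{Bounds on the network activity.--}
Next we show that the feedback from infinitely tall spikes cannot run away. In this section and the next, constants $C$ depend only on the parameters, $\Omega$ and $\Lambda$.

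\begin{lemma}\label{lem:bounds}
For initial data in $\Omega$, the solution of Eqs.~\eqref{red} exists for all $t\ge0$, and
\begin{equation}
|s|\le C,\qquad \theta\le C(1+t),\qquad x\ge e^{-C(1+t)}. \label{bounds}
\end{equation}
\end{lemma}

\emph{Proof.} Put $R=x^{-1/2}$, $z=y-g/2=-\dot R/R$ and $\hat\eta=\eta+g^2/4$. For any label, occupied or not, let $u_\varphi=R\sin(\varphi-\theta)$. Then $\dot u_\varphi=(g/2-V_\varphi)u_\varphi$, and the spikes are the zeros of $u_\varphi$. Define the integrated input
\begin{multline}
Q(t)=\int_0^t(\hat\eta+Kc\cdot s)\,dt'\\
+\int\left[\Je n_\varphi-g\ln\left|\frac{u_\varphi(t)}{u_\varphi(0)}\right|\right]d\mu. \label{Q}
\end{multline}
The last integral equals $\Phi-g\ln[R/R(0)]$. By Eqs.~\eqref{red}, $h=Q-z$ is absolutely continuous and $\dot h=x^2-z^2$. Setting $p_\varphi=hu_\varphi-R^{-1}\cos(\varphi-\theta)$ and differentiating, we find that every label obeys
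\begin{equation}
\dot u=p-Qu,\qquad \dot p=Q(p-Qu). \label{lin}
\end{equation}
This is the quasi-derivative form~\cite{SS99} of $\ddot u+\dot Qu=0$. It is invariant under $(Q,p)\to(Q-q,p-qu)$ for constant $q$.

\emph{One neuron.} Let $W$ be a closed time window of length $\ell$. Denote by $Q_W$ and $\sd_WQ$ the mean and standard deviation of $Q$ over $W$, and suppose that
\begin{equation}
\ell\,\sd_WQ\le\epsilon_0, \label{small}
\end{equation}
where $\epsilon_0<\ln2$ is a small absolute constant. Let $X=(u/\ell,\,p-Q_Wu)$, and let $X^0$ be its value at the start of $W$. In the time $t/\ell$, the coefficients of the system for $X$ differ in $L^1$ from those of free motion ($Q=Q_W$) by at most $2\epsilon_0+\epsilon_0^2$. For small $\epsilon_0$, therefore, $X$ stays within $|X^0|/20$ of the free solution. In particular $|X|/|X^0|\in[1/2,2]$. There are two cases:

(A) If $|X^0_2|\le|X^0|/4$, then $|u|\ge\ell|X^0|/2$ on $W$.

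(B) Otherwise $|X_2|\ge|X^0|/5$ on $W$. Then the function $u\exp\int(Q-Q_W)dt$ is monotone, with slope at least $|X^0|/10$ in modulus.

In both cases $u$ has at most one zero in $W$, and for some $t_*\in W$,
\begin{equation}
|t-t_*|/20\le|u(t)|/|X^0|\le2\ell . \label{twosided}
\end{equation}
Hence the mean square of $\ln[|u|/(\ell|X^0|)]$ over $W$ is bounded by an absolute constant.

\emph{The population.} Fix $t_1$ smaller than the existence time, and let $\beta=\sup_{[0,t_1]}|\hat\eta+Kc\cdot s|$. If $W\subset[0,t_1]$ satisfies Eq.~\eqref{small}, then Eq.~\eqref{Q} and Minkowski's inequality give $\sd_WQ\le\beta\ell+C$. Choose $\ell_0=c_0/\sqrt{1+\beta}$, with $c_0\le1$ independent of $\beta$ and so small that $\ell_0(\beta\ell_0+C)<\epsilon_0$. The left side of Eq.~\eqref{small} is continuous in $\ell$ and vanishes as $\ell\to0$, and it cannot equal $\epsilon_0$ while $\ell\le\ell_0$. Thus \emph{every} window of length at most $\ell_0$ satisfies Eq.~\eqref{small}.

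In such a window each label fires at most once, so $M$ grows by at most $1$ and $\theta$ by at most $\pi$. Since $e^{-At}$ decays, $|s|\le C/\ell_0\le C\sqrt{1+\beta}$ on $[0,t_1]$. Then $\beta\le C\sqrt{1+\beta}$, so $\beta\le C$ for every $t_1$. This proves the first two bounds, and $\ell_0$ may now be taken to be a fixed constant.

\emph{Continuation and growth.} By Eq.~\eqref{small}, $Q$ is square integrable up to any finite existence time. The solutions of Eq.~\eqref{lin} with labels $\pi/4$ and $3\pi/4$ then have linearly independent limits at that time. Summing over these two labels gives $R^2=\sum u^2$ and $hR^2=\sum up$. So $x$ has a positive limit, $\theta$, $Y$ and $S$ have finite limits, and the solution continues. The existence time is therefore infinite.

Cover $[0,\infty)$ by windows of length $\ell_0$ that overlap by half. By Eq.~\eqref{small}, consecutive means $Q_W$ differ by at most $C$. In the first window, $Q(0)=0$ gives
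\[
1\le|X^0_\varphi|/|u_\varphi(0)|\le C(1+|Q_W|)/\sin\varphi .
\]
Averaging Eq.~\eqref{Q} and using Eq.~\eqref{twosided}, we get $|Q_W|\le C+g\ln(1+|Q_W|)$, so the first mean is bounded. For the two labels above, $|X|$ is thus bounded initially and grows by a bounded factor per window. Hence $R\le e^{C(1+t)}$. \qed

\paragraph{Synchronization above the threshold.--}
The divergence of Eqs.~\eqref{red} in the variables $(x,Y,S)$ is
\[
\frac{2y-\tr A}{x}=\frac{d}{d\theta}(\ln x+\gamma t).
\]
At fixed $\theta$, the variables $(y,s)$ are translates of $(Y,S)$. Liouville's formula therefore gives
\begin{equation}
\frac{dx\,dy\,ds}{x}=e^{\gamma t}\,\frac{dx_0\,dy_0\,ds_0}{x_0}. \label{vol}
\end{equation}
Gap junctions create volume at rate $g$, and synaptic decay removes it at rate $g_c$. The virtual chemical synapse of Ref.~\cite{MP20} only translates $y$, and contributes nothing. Deducing almost global convergence from growth of volume is an idea of Rantzer~\cite{Ran01}; see Ref.~\cite{Ryo26} for a recent application to oscillators.

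\emph{Proof of Theorem~\ref{th:sync}.} Fix $\varphi_i\ne\varphi_j$ and $t_0$, and write $L=1+t_0$. Up to time $t_0+1$ we have $\theta\le CL$. Let $G$ be the set of $\theta\in[0,CL]$ where both $|\sin(\varphi_i-\theta)|$ and $|\sin(\varphi_j-\theta)|$ exceed $e^{-C_1L}$. Since $dt=d\theta/x$, Eq.~\eqref{bounds} shows that the time spent outside $G$ is at most $Ce^{-\gamma L}$ if $C_1$ is large. These times, and those with $D_{ij}\le e^{-\gamma L}$, contribute at most $Ce^{-\gamma L}$ to Eq.~\eqref{rate}.

For the remaining times we replace $dt$ by $d\theta/x$ and change variables with Eq.~\eqref{vol}, the flow being injective at each $\theta$. As $s$ and $x_0$ are bounded, their contribution is at most
\begin{equation}
Ce^{-\gamma t_0}\int_Gd\theta\iint_{D_{ij}>e^{-\gamma L}}D_{ij}\,\frac{dx\,dy}{x^2}. \label{main}
\end{equation}
Let $k(\theta)=\cot(\varphi_i-\theta)-\cot(\varphi_j-\theta)$ and $\psi_j=\arctan V_j$. By Eq.~\eqref{ws},
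\[
\frac{dx\,dy}{x^2}=|k|\,\frac{dV_i\,dV_j}{(V_i-V_j)^2}=|k|\,\frac{d\psi_i\,d\psi_j}{\sin^2(\psi_i-\psi_j)} .
\]
The inner integral in Eq.~\eqref{main} is thus at most $CL|k|$, and $\int_G|k|\,d\theta\le CL^2$. This proves Eq.~\eqref{rate}.

Multiply Eq.~\eqref{rate} by $e^{\kappa t_0}$ and sum over integer $t_0$. For every $\xi$, property (i) then holds for all $\kappa<\gamma$ and almost all $(x_0,y_0,s_0)$. By Fubini's theorem there is one pair $(x_0,y_0)$ for which it holds for almost all $(\xi,s_0)$. By Lemma~\ref{lem:limit} the solution depends only on the $V_j(0)$ and $s_0$, so (i) holds for almost every initial condition.

To deduce (ii), let neuron $i$ fire at a late time $t$, and let $W$ be the window of length $\ell_0$ centered at $t$. The Wronskian $w_{ij}=u_ip_j-u_jp_i=u_iu_j(V_i-V_j)$ is constant. On at least half of $W$ we have $|Q-Q_W|\le C$, and there $|u|\sqrt{1+V^2}\le C|X|$. Consequently
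\[
\frac{|w_{ij}|}{|X_i^0||X_j^0|}\le C\int_WD_{ij}\,dt=O(e^{-\kappa t}).
\]
At time $t$ we have $u_i=0$ and $|w_{ij}|=|u_j||X_i|$, so that $|u_j(t)|=O(e^{-\kappa t})|X_j^0|$. This excludes case (A) for neuron $j$. By case (B), $u_j$ has a zero within $O(e^{-\kappa t})$ of $t$. \qed

\paragraph{What the firing-rate equations miss.--}
For $g<g_c$ volume contracts, which permits asynchronous attractors but does not produce them. To look for one we linearize Eqs.~\eqref{red} at fixed $\theta$ and $\mu$. With $\zeta=\delta x/x$, and in the time of the reference solution, we have $\dot\zeta=2\,\delta y-2z\zeta$ and
\[
\delta\dot y=2y\,\delta y-(y^2+x^2+\eta+Kc\cdot s)\zeta+Kc\cdot\delta s .
\]
If $x(t)$ is smooth we can eliminate $\delta y$:
\begin{subequations}\label{var}
\begin{gather}
\ddot\zeta-g\dot\zeta+2(I+\hat\eta+Kc\cdot s)\zeta=2Kc\cdot\delta s,\\
\delta\dot s=-A\,\delta s+\zeta As,
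\end{gather}
\end{subequations}
where
\begin{equation}
I=\dot z-z^2+x^2=x^2-\ddot R/R . \label{I}
\end{equation}

The obvious candidate is uniform $\mu$. Then the voltages are Lorentzian, $x=\pi r$, and Eqs.~\eqref{red} are the FREs of Ref.~\cite{MP20} for identical neurons, with a synaptic variable added. Take the exponential synapse $\dot s=\alpha(r-s)$, with $c=\pm1$ and $K>0$, so that $g_c=\alpha$. At a fixed point, the characteristic polynomial of Eqs.~\eqref{var} is
\begin{equation}
(\lambda+\alpha)(\lambda^2-g\lambda+4\pi^2r^2-2\Je r)-2cK\alpha r. \label{char}
\end{equation}
For excitation and $g<\alpha$ we can choose $r$ and $K$ to make it equal to $[\lambda+(\alpha-g)/3]^3$, and then adjust $\eta$. A stable asynchronous state thus exists for any spike shape.

For inhibition, Eq.~\eqref{char} is positive at $\lambda=-\alpha$. It has a root below $-\alpha$, so the other two add up to more than $g$, and every fixed point is unstable. Moreover, the function
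\[
\mathcal E=\dot R^2+(\hat\eta-Ks)R^2+\frac1{R^2}+\frac{2\Je}{\pi}\ln R+\frac K\pi\ln s
\]
satisfies $\dot{\mathcal E}=2g\dot R^2+K\dot s^2/(\pi\alpha rs)$. Every orbit confined to a compact subset of $\{r,s>0\}$ therefore tends to one of these unstable points. According to the FREs, exponential inhibition never stabilizes asynchrony against gap junctions. To prove Theorem~\ref{th:async} we must leave the Lorentzian family.

\paragraph{Stabilization by parametric resonance.--}
A ripple in $\mu$ modulates $I(t)$ as the neurons fire in turn. We shall use it to mix the growing modes of Eqs.~\eqref{var} with the decaying synaptic modes, until all share the mean exponent $\gamma/(m+2)$. This resembles vibrational control~\cite{Mee80}, but only one coefficient can be modulated, and the network itself must generate the modulation. We first solve the linear problem, by the saturation method of Jurdjevic and Kupka~\cite{JK81}. For $w\in\mathbb R^2$ we write $w^\perp=(-w_2,w_1)$.

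\begin{lemma}\label{lem:control}
Let $g<g_c$ and $w\ne0$. There are $T>0$ and a smooth, traceless, $T$-periodic $2\times2$ matrix $B(t)$ such that
\begin{equation}\label{avg}
\begin{aligned}
\dot Z&=[g/2+B(t)]Z+(c\cdot U)\,w^\perp,\\
\dot U&=-AU+(w\cdot Z)\,b
\end{aligned}
\end{equation}
has a monodromy matrix of norm less than one.
\end{lemma}

\emph{Proof.} Let $n=m+2$, and embed $\mathfrak{sl}_2$ in the upper left block of the $n\times n$ matrices. The matrix of Eqs.~\eqref{avg} is $\mathsf D+\mathsf O+B$, where $\mathsf D=\mathrm{diag}(g/2,g/2,-A)$ and $\mathsf O$ is block off-diagonal. Let $\Sigma$ be the closure of the set of finite products of matrices $e^{t(\mathsf D+\mathsf O+B)}$, with $t>0$ and $B\in\mathfrak{sl}_2$. Set
\[
\mathcal C=\{\mathsf X:e^{t\mathsf X}\in\Sigma\text{ for all }t\ge0\},\qquad \mathfrak h=\mathcal C\cap(-\mathcal C).
\]
By Trotter's product formula $\mathcal C$ is a closed convex cone. It is invariant under conjugation by $e^{\mathsf Y}$ for $\mathsf Y\in\mathfrak h$, so $\mathfrak h$ is a Lie algebra. Letting $B$ grow and rescaling shows that $\mathfrak{sl}_2\subset\mathfrak h$.

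We claim that the off-diagonal part of any $\mathsf X\in\mathcal C$ lies in $\mathfrak h$. We may subtract the $\mathfrak{sl}_2$ component of $\mathsf X$. Conjugation by $\mathrm{diag}(\lambda,\lambda^{-1})\in SL_2$ then gives
\[
\mathsf X_0+\lambda\mathsf X_++\lambda^{-1}\mathsf X_-\in\mathcal C\qquad(\lambda\ne0),
\]
where $\mathsf X_++\mathsf X_-$ is the off-diagonal part. Rescaling and letting $\lambda\to\pm\infty$ and $\lambda\to0^\pm$ proves the claim.

Let $\mathfrak o$ be the space of off-diagonal matrices in $\mathfrak h$. By the claim $\mathsf O\in\mathfrak o$, and hence $\mathsf D\in\mathcal C$. For $\mathsf Y\in\mathfrak o$, apply the claim to $e^{t\mathsf Y}\mathsf De^{-t\mathsf Y}$ and differentiate at $t=0$. This gives $[\mathsf D,\mathsf Y]\in\mathfrak o$. The Lie algebra $\mathfrak k\subset\mathfrak h$ generated by $\mathfrak{sl}_2$ and $\mathfrak o$ thus consists of traceless matrices and satisfies $[\mathsf D,\mathfrak k]\subset\mathfrak k$. With $\hat A=A+g/2$, it contains
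\[
\mathrm{ad}_{\mathsf D}^k\mathsf O=
\begin{pmatrix}0&w^\perp c^{\mathsf T}\hat A^k\\(-\hat A)^kb\,w^{\mathsf T}&0\end{pmatrix},\qquad k\ge0 .
\]

This algebra acts irreducibly on $\mathbb C^n$. Indeed, invariance under $\mathfrak{sl}_2$ forces a subspace to be $\mathbb C^2\oplus\mathcal U$ or $0\oplus\mathcal U$. In the first case $\mathcal U$ contains all $\hat A^kb$. In the second it is annihilated by all $c^{\mathsf T}\hat A^k$. By minimality the subspace is $\mathbb C^n$ or $0$.

An irreducible Lie algebra of traceless matrices is semisimple, and every derivation of a semisimple algebra is inner~\cite{Hum72}. So there is $\mathsf D_0\in\mathfrak k$ such that $\mathsf D-\mathsf D_0$ commutes with $\mathfrak k$. By Schur's lemma this difference is a scalar, and its trace shows that it equals $\gamma/n$. It belongs to $\mathcal C$, so $\Sigma$ contains the scalar matrix $e^{\gamma/n}$, of norm less than one. Some finite product therefore has norm less than one. That product is the monodromy of a piecewise constant $B(t)$, which we approximate in $L^1$ by a smooth periodic function. \qed

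\paragraph{Asynchronous states below the threshold.--}
We now prove Theorem~\ref{th:async} in four steps. We prescribe a periodic orbit, find labels that sustain it, check its stability, and pass to finite $N$. In this section primes and averages $\langle\cdot\rangle$ refer to a fast, $2\pi$-periodic variable $\sigma$.

\emph{First: the orbit.} For small $\epsilon>0$ let
\[
\vartheta=\sigma+\epsilon\sin\sigma,\qquad \chi=(\cos\vartheta,\sin\vartheta)/\sqrt{\vartheta'} .
\]
The components of $\chi$ are periodic, have unit Wronskian, and solve $\chi''+P\chi=0$ with $P=1+\frac32\epsilon\cos\sigma+O(\epsilon^2)$. Since $\langle\chi_1\rangle=-\frac34\epsilon+O(\epsilon^2)$, the vector $w=\langle\chi\rangle$ is nonzero.

Let $R_0>0$ be the principal periodic eigenfunction of $R_0''+\frac12PR_0=E_0R_0$, with $\langle R_0\rangle=1$. Regular perturbation theory gives $E_0=\frac12+O(\epsilon^2)$ and $R_0=1+\frac34\epsilon\cos\sigma+O(\epsilon^2)$. Set
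\[
I_0=-R_0''/R_0=P/2-E_0=O(\epsilon).
\]
As $\epsilon\to0$ we have $(R_0^2-|\chi|^2)/\epsilon\to\frac52\cos\sigma$. Hence $\chi_1^2$, $\chi_1\chi_2$, $\chi_2^2$ and $R_0^2$ are linearly independent for small $\epsilon$. We fix such an $\epsilon$, small enough that $E_0>\max I_0$ and that $r_0=(E_0-I_0)/\langle E_0-I_0\rangle$ satisfies $|r_0-1|<\delta/2$.

Take $T$ and $B(t)$ from Lemma~\ref{lem:control}. By linear independence there is a smooth function $I_1(\sigma,t)$, periodic in both variables, such that
\begin{equation}
-2\langle I_1\,\chi^\perp\chi^{\mathsf T}\rangle=B(t),\qquad\langle I_1R_0^2\rangle=0. \label{I1}
\end{equation}
The second condition lets us solve $(R_0^2F')'=-I_1R_0^2$ for a smooth, doubly periodic $F(\sigma,t)$. For large $\omega\in(2\pi/T)\mathbb N$ define
\[
R(t)=C_\omega R_0(\omega t)\exp[F(\omega t,t)/\omega],
\]
together with $x=R^{-2}$, $y=g/2-\dot R/R$ and $\theta=\int_0^tx\,dt$. The constant $C_\omega$ is fixed by $\theta(T)=\pi$. As $\omega\to\infty$, both $x$ and $1/x$ stay bounded, $\dot x$ and $z$ are $O(\omega)$, and Eq.~\eqref{I} becomes
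\begin{equation}
I=\omega^2I_0(\omega t)+\omega I_1(\omega t,t)+O(1). \label{Iexp}
\end{equation}
With $\bar s=A^{-1}b/T$, we choose the parameters
\begin{equation}\label{par}
\begin{gathered}
K=\omega T/2,\qquad\hat\eta=\omega^2E_0-Kc\cdot\bar s,\\
\Je=-\int_0^T(\omega^2E_0-I)\,dt .
\end{gathered}
\end{equation}
Both $\eta$ and $-\Je$ are positive and of order $\omega^2$. Equation~\eqref{Jeff} then determines $a$, and $a<1$.

\emph{Second: the labels.} We seek $\mu$ with a $\pi$-periodic density $f$ in the Sobolev space $H^1$. In that case $dM/d\theta=f$ and $d\Phi/d\theta=\Je f+g\mathcal Hf$, where
\[
\mathcal Hf(\theta)=\mathrm{p.v.}\int_0^\pi\cot(\varphi-\theta)f(\varphi)\,d\varphi .
\]
The operator $\mathcal H$ is a bounded Fourier multiplier, and $\mathcal Hf$ has zero mean. We use the firing rate $r=xf(\theta)$ as the unknown. Let $s$ be the periodic solution of $\dot s=-As+br$, and let $\tilde s[r]$ be its zero-mean part. If $\int_0^Tr\,dt=1$, the mean of $s$ is $\bar s$, and our orbit solves Eqs.~\eqref{red} precisely when
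\begin{equation}
|\Je|\,r=\omega^2E_0-I+gz+gx\,\mathcal H(r/x)+Kc\cdot\tilde s[r]. \label{self}
\end{equation}
The last three terms integrate to zero over a period. By Eq.~\eqref{par}, any periodic solution of this linear equation therefore has the required normalization.

Equip the $T$-periodic $H^1$ functions with the norm $\|r\|_\infty+\omega^{-1}\|\dot r\|_2$. Since $\|\mathcal Hf\|_\infty\le C\|f\|_{H^1}$, the last two terms in Eq.~\eqref{self} are operators of norm $O(\omega)$, while $|\Je|$ is of order $\omega^2$. The remaining terms have norm $O(\omega^2)$. The Neumann series thus converges, and
\begin{equation}
r=r_0(\omega t)/T+O(1/\omega) \label{r}
\end{equation}
uniformly in $t$. In particular $f=r/x$ is a positive probability density. The primitive of $r_0(\omega t)-1$ is $O(1/\omega)$, so an integration by parts gives $s=\bar s+O(1/\omega)$.

\emph{Third: stability.} By Eqs.~\eqref{Iexp} and~\eqref{par}, the coefficients of Eqs.~\eqref{var} are
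\[
2(I+\hat\eta+Kc\cdot s)=\omega^2P+2\omega I_1+O(1)
\]
and $As=b/T+O(1/\omega)$. Make the $T$-periodic change of variables $\zeta=\chi(\omega t)\cdot Z$, $\dot\zeta=\omega\chi'(\omega t)\cdot Z$, $U=T\,\delta s$. Up to coefficients $O(1/\omega)$, it gives
\begin{align*}
\dot Z&=\left(g\,\chi'\cdot Z-2I_1\,\chi\cdot Z+c\cdot U\right)\chi^\perp,\\
\dot U&=-AU+(\chi\cdot Z)\,b .
\end{align*}
The matrix $\langle\chi\chi'^{\mathsf T}\rangle$ is antisymmetric and the Wronskian is one, so $\langle\chi^\perp\chi'^{\mathsf T}\rangle$ is half the identity. In view of Eq.~\eqref{I1}, the average of this system over $\sigma$ is Eqs.~\eqref{avg}. By the averaging theorem on the fixed interval $[0,T]$, its monodromy converges to that of Eqs.~\eqref{avg} as $\omega\to\infty$. We fix $\omega$ so large that the monodromy has norm less than one and $|Tr-1|<3\delta/4$.

For every $\mu$, Eqs.~\eqref{red} are $\pi$-periodic in $\theta$ when written in the variables $(x,y,s)$. For the density $f$, the period map has a fixed point with all multipliers inside the unit circle. It therefore sends arbitrarily small closed ellipsoids $\mathcal B$, centered at that point, into their interiors.

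\emph{Fourth: finite networks.} Choose any labels with
\[
j-\tfrac34<NM(\varphi_j)<j-\tfrac14,\qquad j=1,\dots,N,
\]
and denote the corresponding functions by $M_N$ and $\Phi_N$. Then $|M_N-M|\le1/N$. Also $\Phi_N\to\Phi$ in $L^2(0,\pi)$, uniformly in the choice of labels. To see this, note that $\varphi\mapsto\ln|\sin(\varphi-\cdot)|$ is continuous from $[0,\pi]$ to $L^2$. The means of $\ln\sin\varphi_j$ converge too, because $\sin\varphi_j\ge\min(j,N+1-j)/(CN)$.

For large $N$, the period map of the finite network thus also sends $\mathcal B$ into itself. If $\mathcal B$ is small and $N$ is large, every solution starting in $\mathcal B$ keeps $x(\theta)$ so close to the periodic one that $|Txf(\theta)-1|\le\delta$ forever. The number of spikes in a time interval differs from $N\int xf(\theta)\,dt$ by at most two, which is the bound of Theorem~\ref{th:async} with $\bar r=1/T$. Firing never stops, and no vanishingly short interval contains $N\ge3$ spikes, so (ii) fails. Finally, the labels range over open intervals and $(x_0,y_0,s_0)$ over $\mathcal B$. By Eq.~\eqref{ws} these initial conditions contain an open set. \qed

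\paragraph{Conclusions.--}
For identical, globally coupled QIF neurons with infinitely tall spikes, the electrical coupling that guarantees synchrony is set by the kinetics of the chemical synapses. In dimensional units it is $g_c=\sum_i\tau/\tau_i$, where $\tau$ is the membrane time constant and the $\tau_i$ are the synaptic ones. Above $g_c$, the equalizing role of gap junctions prevails over chemical coupling of any strength, real or virtual. Below $g_c$, a virtual inhibitory synapse can combine with any real one to sustain asynchronous firing, even where the FREs have no such state.

Several questions remain. We have not treated $g=g_c$. The examples of Theorem~\ref{th:async} use large values of $\eta$, $K$ and $-\Je$, so for inhibition and a prescribed spike shape a weaker electrical coupling may already suffice. For finite peaks, Lemma~\ref{lem:limit} transfers our results to finite time intervals only. Finally, with Lorentzian heterogeneity of half-width $\Delta$, the Jacobian of the FREs at a fixed point has trace $\gamma-2\Delta/(\pi r)$. For $g>g_c$, only asynchronous states with $\pi r\le2\Delta/\gamma$ can then be stable. A global version of this statement for heterogeneous networks is open.

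\end{document}
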